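# Boosted Density Estimation at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cranko and Nock (2018) showed that weak classifiers can be boosted into a density estimate whose Kullback–Leibler (KL) error decreases geometrically. Their weak learning assumption, however, must fail once the estimate is close to the target. We assume only that each classifier attains a fraction $\gamma$ of the best possible advantage. This follows from their assumption and can hold at every accuracy. Under it, the multiplicative update can need $\Omega(1/\varrho)$ rounds to reach error $\varrho$, whatever its nonnegative step sizes. We give a new algorithm that needs $O\big(\gamma^{-2}(K+\log\frac K\varrho)\log\frac K\varrho\big)$ rounds when the initial density ratio is at most $e^K$, and prove that no way of combining the classifiers does better. We also find the leading constant: the optimal error after $T$ rounds is $\exp\big(-(1+o(1))\sqrt{2J(\gamma)T}\big)$ for an explicit $J(\gamma)=3\gamma^2+O(\gamma^4)$.

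## 1 Introduction

A classifier that tells a model $Q$ from a data distribution $P$ also indicates how to correct $Q$. Generative adversarial networks use this to train a sampler. Grover and Ermon (2018) use it to build a density, one classifier at a time. Cranko and Nock (2018) placed that procedure within boosting: they proved convergence rates for classifiers that beat random guessing by a fixed margin.

A fixed margin is available only while $P$ and $Q$ are a fixed distance apart, so these rates describe the first stage of learning. We ask how quickly $Q$ can be driven all the way to $P$, and answer with matching upper and lower bounds.

We proceed as follows: in §2, we recall the theorem of Cranko and Nock and weaken its weak learning assumption; in §3, we show that their update is then slow, give a new algorithm, and determine the optimal rate; and §4 concludes. The appendices contain: §A, a closer comparison of the guarantees; §B, an extension to inexact weak learners; and §C, all proofs.

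### 1.1 Related work

Iterative density estimators mostly follow one of two rules. The first mixes a new component into the model. It converges sublinearly (Li and Barron, 1999), or geometrically when each component is close to optimal (Tolstikhin et al., 2017). The second tilts the model by a classifier $h_t$:
$$dQ_t\propto \exp(\alpha_th_t)\,dQ_{t-1},\qquad \alpha_t\ge0.\tag{1}$$
This is the rule of Grover and Ermon (2018) and Cranko and Nock (2018). Its private and fair variants (Husain et al., 2020; Soen et al., 2023) keep the fixed-margin assumption. Alvarez-Melis et al. (2022, Lemma 1) lower the log loss by a multiple of the squared advantage at each step, which gives polynomial rates as the advantage vanishes. Angelim (2026, Corollary 3.3) obtains geometric convergence for tree flows by assuming that every tree captures a fixed fraction of the remaining KL divergence. We know of no earlier superpolynomial rate, or matching lower bound, under an assumption on relative advantage alone.

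Several of our tools have precedents. The assumption is of the multiplicative kind used in agnostic boosting (Kalai and Kanade, 2009). Restarted mirror descent converges linearly on finite-dimensional problems that are sharp in $\ell_1$, with a logarithmic dependence on the dimension (Ding and Wang, 2023). This suggests the order of our upper bound, although our algorithm does not restart. The "probe" in §3 adapts the discounted, exponentially small bets of Kapralov and Panigrahy (2011). We handle clipping by changing the feedback, in the spirit of Cutkosky and Orabona (2018). Lower bounds from randomly corrupted weak hypotheses go back to Freund (1995).

## 2 Preliminaries

Let $P\ll Q_0$ be probability measures on $\mathcal X$, and put $p=dP/dQ_0$. Densities, the expectation $\mathbb E$ and the norm $\|f\|=\mathbb E|f|$ are taken with respect to $Q_0$. We write $\|P-Q\|$ for the $L_1$ distance and set $\operatorname{sgn}0=1$. A *classifier* is a measurable $h:\mathcal X\to[-1,1]$.

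Cranko and Nock use scores $c_t=c^*h_t$, where $c^*$ bounds the confidence. Their weak learning assumption is
$$\mathbb E_Ph_t\ge\gamma_P>0,\qquad \mathbb E_{Q_{t-1}}[-h_t]\ge\gamma_Q>0.\tag{WLA}$$
They add a weak dominance assumption with parameter $\Gamma$, which bounds $\mathrm{KL}(P,Q_{t-1})$ by $K'=(1+\Gamma)c^*$. Their main theorem states that if both assumptions hold in every round, then (1) achieves
$$\mathrm{KL}(P,Q_T)\le\Big(1-\frac{\min\{2,\gamma_Q/c^*\}\gamma_P}{2(1+\Gamma)}\Big)^T\mathrm{KL}(P,Q_0).\tag{2}$$

By Pinsker's inequality, (WLA) forces $(\gamma_P+\gamma_Q)^2\le2\,\mathrm{KL}(P,Q_{t-1})$. If it is to hold at error $2\varrho$, then $\gamma_P\gamma_Q\le\varrho$, and (2) removes at most a fraction $\varrho/(2K')$ of the error per round. We therefore let the required advantage shrink with the distance to $P$.

A *query* is an integrable $q\ge0$. It need not be normalised: its mass sets the class prior in the problem of telling $P$ from $q\,dQ_0$.

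**Assumption (Relative Weak Learning Assumption).** Given a query $q$, a *$\gamma$-weak learner* returns a classifier $h$ with
$$\mathbb E[h\,(p-q)]\ge\gamma\,\|p-q\|.\tag{RWLA}$$
Its answer may depend on earlier rounds.

The Bayes classifier $\operatorname{sgn}(p-q)$ attains $\gamma=1$, so (RWLA) can be met at every query. It also suffices, up to a constant, to meet it at normalised queries.

**Lemma 1.** *Let $q$ have mass $Z>0$ and normalisation $Q$. Suppose $\mathbb E_Ph-\mathbb E_Qh\ge\gamma'\|P-Q\|$ with $0<\gamma'\le1$. Then*
$$h'=\tfrac13\big(h-\mathbb E_Qh+\gamma'\operatorname{sgn}(1-Z)\big)$$
*satisfies (RWLA) at $q$ with $\gamma=\gamma'/3$. In particular, (WLA) at $Q$ yields (RWLA) at $q$ with $\gamma=(\gamma_P+\gamma_Q)/6$.*

The optimal rate involves the following function. For $g\in(0,1)$, let
$$\psi_g(\eta)=\log(\cosh\eta-g\sinh\eta)$$
be the cumulant function of a random sign with mean $-g$. On $(0,\infty)$, the ratio $\psi_g(\eta)/\eta$ increases strictly from $-g$ to $1$. Let $\eta_g:(-g,1)\to(0,\infty)$ be its inverse, and define
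$$J(\gamma)=\int_0^\gamma\eta_\gamma(z)\,dz.$$
Lemma 6 shows that $J(\gamma)\ge3\gamma^2$, and that $J(\gamma)=3\gamma^2+O(\gamma^4)$ as $\gamma\to0$.

## 3 Boosted density estimation

A sharper analysis of (1) cannot give a fast rate under (RWLA).

**Proposition 2.** *For every $0<\varrho\le1/2000$ there are $P,Q_0$ on three points, with $p\le2$, and a $\frac12$-weak learner with the following property. For any nonnegative step sizes, the update (1) needs at least $1/(800\varrho)$ rounds to reach $\mathrm{KL}(P,Q_T)\le\varrho$.*

The obstacle is that one step size must serve both a small region with a large error and a large region with a small error. Our algorithm instead runs a separate search for $p(x)$ at each $x$, driven by the values $h_1(x),h_2(x),\dots$

**Parameters.** Fix $\bar\gamma<1$ and assume $0<\gamma\le\bar\gamma$. Constants $C$ depend only on $\bar\gamma$ and may change from line to line. Choose $0<\delta\le\delta_0$, where $\delta_0=\delta_0(\bar\gamma)\le1/8$ is fixed in §C.2. Put
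$$g=(1-\delta)\gamma,\qquad r=(1-3\delta)\gamma,\qquad w=\delta^2\gamma/4,\qquad\kappa=w^2/8,$$
$$U(z)=\int_0^z\eta_g(|s|-\delta\gamma)\,ds\quad(|z|\le\gamma),\qquad J_\delta=U(r).$$
Choose *caps* with $1\le M_t\le M_{t+1}\le e^\kappa M_t$. Starting from $A_0=a_0=1$, and reading $J_\delta/0$ as $\infty$, define
$$\lambda_t=\min\Big\{\kappa,\frac{J_\delta}{\log(M_tA_{t-1})}\Big\},\qquad A_t=\frac{A_{t-1}}{1-\lambda_t},\qquad a_t=\lambda_tA_t,\qquad L_t=\log A_t.$$
Then $\lambda_t$ is nonincreasing and $A_t=a_0+\dots+a_t$. Finally, let $\pi(y)$ be $(y+w)/(2w)$ clipped to $[0,1]$, and let
$$H_t(z)=\frac{8\lambda_tM_t}{\gamma}\,e^{-J_\delta/\lambda_t}\cosh\frac{U(z)}{\lambda_t}.$$

**Algorithm 1.** All operations are pointwise in $x$. For $\theta>0$, write $s_t(\theta)=1$ if $\theta<q_t$ and $s_t(\theta)=-1$ otherwise. Start from $q_0=\bar q_0=1$, $z_0=0$ and $S_0=s_0$. For $t=1,\dots,T$:

1. With $z^\pm=(1-\lambda_t)z_{t-1}\pm\lambda_t$, compute the *base* and the *probe*
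$$m_t=\int_0^\infty\pi\big(z_{t-1}+gS_{t-1}(\theta)\big)\,d\theta,\qquad \beta_t=\frac{H_t(z^+)-H_t(z^-)}{2\lambda_t}.$$
2. Let $q_t$ be $m_t+\beta_t$ clipped to $[0,M_t]$. Query $q_t$ and receive $h_t$.
3. Put $\tilde h_t=-1$ if $m_t+\beta_t>M_t$, put $\tilde h_t=1$ if $m_t+\beta_t<0$, and put $\tilde h_t=h_t$ otherwise.
4. Set $(z_t,S_t,\bar q_t)=(1-\lambda_t)(z_{t-1},S_{t-1},\bar q_{t-1})+\lambda_t(\tilde h_t,s_t,q_t)$.

Return the probability measure $dQ_T\propto\bar q_T\,dQ_0$.

The base is a smoothed quantile of the earlier queries, at a level set by the discounted vote $z_{t-1}$. The probe is negligible when this vote is balanced and grows exponentially with it. Since $S_t$ is a step function, the integral is a finite sum. The algorithm sees $P$ only through the weak learner and estimates no advantages.

### 3.1 A general convergence result

**Theorem 3.** *If (RWLA) holds at the queries of Algorithm 1, then*
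$$\varepsilon_T:=\|p-\bar q_T\|\le\frac{C}{\delta A_T}\Big(1+L_T+\frac1\gamma\sum_{t=1}^Ta_t\,\mathbb E(p-M_t)_+\Big).\tag{3}$$
*Moreover $\|P-Q_T\|\le2\varepsilon_T$, and for every $B\ge1$,*
$$\mathrm{KL}(P,Q_T)\le\varepsilon_T(1+L_T+\log B)+\mathbb E_P\log_+(p/B).\tag{4}$$
*The weights satisfy*
$$T\le\frac{L_T}\kappa+\frac{L_T\log M_T+L_T^2/2}{J_\delta}.\tag{5}$$

### 3.2 Optimal convergence under the weak learning assumption

A *booster* is any procedure whose $t$-th query has the form $f_t(h_1(x),\dots,h_{t-1}(x))$ and whose output has density $f(h_1(x),\dots,h_T(x))$. The measurable functions $f_t$ and $f$ are arbitrary, and may be chosen with full knowledge of $P$ and the weak learner. This includes (1), Algorithm 1, and any tree or network fitted to the classifiers' outputs with unlimited data.

Let $T^*(\gamma,K,\varrho)$ be the least $T$ such that, for every pair $P,Q_0$ with $p\le e^K$ and every $\gamma$-weak learner, some booster attains $\mathrm{KL}(P,Q_T)\le\varrho$. Our main result determines this number.

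**Theorem 4.**

*(i) If $0<\gamma\le1/4$, $K\ge1$ and $0<\varrho\le e^{-36}K$, then, with absolute implied constants,*
$$T^*(\gamma,K,\varrho)=\Theta\Big(\frac1{\gamma^2}\Big(K+\log\frac K\varrho\Big)\log\frac K\varrho\Big).$$

*(ii) For every fixed $\gamma\in(0,1)$ and $K>0$,*
$$T^*(\gamma,K,\varrho)=(1+o(1))\,\frac{\log^2(1/\varrho)}{2J(\gamma)}\qquad(\varrho\to0).$$
*The same formula holds with the $L_1$ distance in place of KL.*

*Both upper bounds come from Algorithm 1 with $M_t=e^K$, taking $\delta=\delta_0$ in (i) and letting $\delta\to0$ in (ii).*

The optimal convergence is thus geometric until the error is about $e^{-K}$, and root-exponential afterwards. The reason is that the remaining error can hide on a set of mass about $\varrho$. Locating this set takes about $\gamma^{-2}\log(1/\varrho)$ rounds, and the weak learner can impose that cost again each time the error halves.

The algorithm also converges when the density ratio is unbounded.

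**Corollary 5.** *Assume (RWLA).*

*(a) If $\mathbb E_Pp^a<\infty$ for some $a>0$, the caps $M_t=e^{\kappa\sqrt t}$ give $\mathrm{KL}(P,Q_T)\le e^{-\Omega(\sqrt T)}$.*

*(b) If $\mathrm{KL}(P,Q_0)<\infty$, the caps $M_t=e^{\kappa t}$ give $\|P-Q_T\|=O(1/T)$ and $\mathrm{KL}(P,Q_T)\to0$.*

*(c) A bound on $\mathrm{KL}(P,Q_0)$ alone gives no uniform KL rate. For every $\gamma\le1/4$ and $T$, there are $P,Q_0$ with $\mathrm{KL}(P,Q_0)\le1$ and a $\gamma$-weak learner against which every booster has $\mathrm{KL}(P,Q_T)\ge e^{-4}$.*

The implied constants in (a) and (b) may depend on everything except $T$.

## 4 Conclusion

A weak learner with a fixed fraction of the Bayes advantage suffices to learn a density to any accuracy. For bounded density ratios, the optimal number of rounds is asymptotically $\log^2(1/\varrho)/(2J(\gamma))$, whereas the multiplicative update can need order $1/\varrho$. Two questions remain: whether the constant $J(\gamma)$ can be attained without knowing $\gamma$, and whether it can be attained using only normalised queries.

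# Supplementary Material

## A Epilogue

We compare Theorem 4 with (2) in three respects.

**Convergence.** The number of rounds certified by (2) is at best of order $K'\log(\mathrm{KL}(P,Q_0)/\varrho)/(\gamma_P\gamma_Q)$. For $\varrho\ge Ke^{-K}$, Theorem 4(i) has the same form, and Lemma 1 gives $\gamma^2\ge\gamma_P\gamma_Q/9$. At high accuracy, (WLA) forces $1/(\gamma_P\gamma_Q)$ to grow like $1/\varrho$, while $\gamma$ can stay constant.

**Assumptions.** Our $K$ bounds the largest log-density ratio, while $K'$ bounds a mean. Corollary 5 shows that a finite mean suffices for convergence, and that some further control of the tail is necessary for a uniform KL rate. For as long as (WLA) does hold, no such control is needed. Indeed, by Hoeffding's lemma, (1) with $\alpha_t=\gamma_P+\gamma_Q$ lowers the divergence by at least $(\gamma_P+\gamma_Q)^2/2$ per round. This is the known calculation behind Alvarez-Melis et al. (2022, Lemma 1).

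**The model.** Our $Q_T$ is in general not an exponential family in the classifiers. Like (2), our results count calls to the weak learner. They do not bound the cost of sampling from the model.

## B Boosting with estimates

A learner trained on samples may achieve only $\mathbb E[h_t(p-q_t)]\ge\gamma\|p-q_t\|-\tau_t$. Algorithm 1 needs no change. Inequality (10) below holds for arbitrary classifiers, and integrating it gives (3) with the additional term
$$\frac{2}{\delta\gamma A_T}\sum_{t=1}^Ta_t\tau_t.$$
If every $\tau_t$ lies in $[0,\tau]$, this is at most $2\tau/(\delta\gamma)$. Estimation errors therefore do not accumulate over the rounds.

## C Proofs of formal results

Let $\varphi(p,q)=p\log(p/q)-p+q\ge0$. If $Q$ has probability density $q$, then $\mathrm{KL}(P,Q)=\mathbb E\varphi(p,q)$. The function $\varphi(p,\cdot)$ decreases on $(0,p]$. A weighted sum of terms $\varphi(p_i,q)$ is minimised when $q$ is the weighted mean of the $p_i$.

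### C.1 Proofs of Lemma 1 and Proposition 2

*Proof of Lemma 1.* We have $|h'|\le1$, and
$$3\,\mathbb E[h'(p-q)]=\mathbb E_Ph-\mathbb E_Qh+\gamma'|1-Z|\ge\gamma'\big(\|P-Q\|+|1-Z|\big)\ge\gamma'\|p-q\|.$$
Under (WLA) we may take $\gamma'=(\gamma_P+\gamma_Q)/2$, because $\|P-Q\|\le2$. ∎

*Proof of Proposition 2.* Let $\epsilon=20\varrho\le1/100$, and take
$$Q_0=\big(\tfrac{1-\epsilon}2,\tfrac{1-\epsilon}2,\epsilon\big),\qquad P=\big(\tfrac12-\epsilon,\tfrac12-\epsilon,2\epsilon\big).$$
For a positive probability vector $Q$, put
$$\Delta=P(3)-Q(3),\quad D=|Q(1)-Q(2)|,\quad d=\tfrac12\log\frac{Q(1)}{Q(2)},\quad\sigma=\log\frac{Q(3)}{\sqrt{Q(1)Q(2)}}.$$
Then $\|P-Q\|=\max\{D,|\Delta|\}+|\Delta|$. The learner answers $h=(-\operatorname{sgn}d,\operatorname{sgn}d,h(3))$, where $h(3)=1$ if $D\le3\Delta$ and $h(3)=-1$ otherwise. On all other queries it returns the Bayes classifier.

The advantage of $h$ is $D+h(3)\Delta$. Either this equals $D+|\Delta|$, or $D>3\Delta>0$ and it equals $D-\Delta\ge(D+\Delta)/2$. In both cases it is at least $\|P-Q\|/2$.

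A step of size $\alpha\ge0$ replaces $|d|$ by $\big||d|-\alpha\big|$ and $\sigma$ by $\sigma+\alpha h(3)$. If $h(3)=-1$, then $\sigma-|d|$ does not increase. If $h(3)=1$, it increases by at most $2|d|$. In that case
$$\tanh|d|=\frac D{1-Q(3)}\le\frac{6\epsilon}{1-2\epsilon},$$
so $|d|\le7\epsilon$. As $d_0=0$, we obtain $\sigma_T-\sigma_0\le|d_T|+14\epsilon T$.

Now suppose $\mathrm{KL}(P,Q_T)\le\epsilon/20$. Since $\varphi(2\epsilon,3\epsilon/2)>\epsilon/20$, we have $Q_T(3)\ge3\epsilon/2$, and hence $\sigma_T-\sigma_0\ge\log(3/2)>0.4$. Pinsker's inequality gives $\|P-Q_T\|\le0.032$, so $|d_T|\le0.05$. Therefore $T\ge1/(40\epsilon)=1/(800\varrho)$. ∎

### C.2 Proof of Theorem 3

We first record the properties of $U$. We then fix a point $x$ and analyse the base and the probe separately.

**Lemma 6.** *There is $C_1=C_1(\bar\gamma)$ such that, for $\delta\le1/8$, the derivative $U'$ is $C_1$-Lipschitz and $\gamma\le U'\le2C_1\gamma$ on $[-\gamma,\gamma]$. We have $J_\delta\ge\gamma^2/2\ge6\kappa$, and $J_\delta\to J(\gamma)$ as $\delta\to0$. The function $J$ is continuous, $J(\gamma)\ge3\gamma^2$, and $J(\gamma)=3\gamma^2+O(\gamma^4)$ as $\gamma\to0$.*

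*Proof.* We have $\psi_g(0)=0$, $\psi_g'(0)=-g$ and $\psi_g''(\eta)=\operatorname{sech}^2(\eta-\operatorname{artanh}g)\le1$. Hence $\eta_g(z)\ge2(z+g)$. This gives $U'\ge2(1-2\delta)\gamma\ge\gamma$, then $J_\delta\ge r\gamma\ge\gamma^2/2$, and also $J(\gamma)\ge3\gamma^2$.

For $z\le g\le\bar\gamma$ we have $\eta_g(z)\le\eta_{\bar\gamma}(\bar\gamma)$, because $\psi_g\ge\psi_{\bar\gamma}$ on $(0,\infty)$. On this range of $\eta$, $\psi_g''\ge c_0$ for some $c_0=c_0(\bar\gamma)>0$. Therefore
$$\Big(\frac{\psi_g(\eta)}\eta\Big)'=\frac1{\eta^2}\int_0^\eta u\,\psi_g''(u)\,du\ge\frac{c_0}2 .$$
So $\eta_g$ is Lipschitz on $(-g,g]$ with constant $C_1=2/c_0$. It tends to $0$ at $-g$, which gives the remaining bounds on $U'$.

As $\gamma\to0$, we have $\psi_\gamma''=1-O(\gamma^2)$ on $[0,2C_1\gamma]$. Thus $\eta_\gamma(z)=2(z+\gamma)(1+O(\gamma^2))$ for $0\le z\le\gamma$, and the expansion follows. The continuity of $J$ and the limit of $J_\delta$ follow from the joint continuity of $\eta_g(z)$. ∎

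Set $\delta_0=\min\{1/8,(2C_1+3)^{-1/3}\}$. Since $\kappa=\delta^4\gamma^2/128$, we have
$$(2C_1+3)\kappa\le\delta\gamma^2.\tag{6}$$
In the next three lemmas, $p\ge0$ is a number, the $h_t\in[-1,1]$ are arbitrary numbers, and $d_t=q_t-m_t$.

**Lemma 7.** *For all $t\ge1$, $|z_t|\le r$ and $0\le m_t\le M_t$.*

*Proof.* Assume $|z_{t-1}|\le r$. Then $|z^\pm|\le r+\kappa\le\gamma$, so the probe is defined. For $\theta\ge M_t$ we have $S_{t-1}(\theta)=-1$. Since $r-g\le-w$, the integrand defining $m_t$ vanishes there. Thus $0\le m_t\le M_t$.

We have $z_t\in[z^-,z^+]$, so only the cases $z^+>r$ and $z^-<-r$ need attention. Suppose $z^+>r$, so that $0<z^-\le r$. Put $\alpha_\pm=U(z^\pm)/\lambda_t$. Then $\alpha_+\ge J_\delta/\lambda_t\ge6$ and $0\le\alpha_-\le\alpha_+-2\gamma$. Consequently
$$\beta_t=\frac{2M_t}\gamma e^{\alpha_+-J_\delta/\lambda_t}\big(1-e^{\alpha_--\alpha_+}\big)\big(1-e^{-\alpha_+-\alpha_-}\big)\ge\frac{2M_t}\gamma(1-e^{-2\gamma})(1-e^{-6})>M_t.$$
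So $\tilde h_t=-1$ and $z_t=z^-\in[0,r]$. Symmetrically, $z^-<-r$ gives $\beta_t<-M_t$, so $\tilde h_t=1$ and $z_t=z^+\in[-r,0]$. ∎

**Lemma 8 (the base).** *With $D=\sum_{t=0}^Ta_t|p-q_t|$,*
$$\sum_{t=1}^Ta_t\big[\tilde h_t(p-q_t)-g|p-q_t|\big]+\sum_{t=1}^Ta_t\big[\tilde h_td_t+g|d_t|\big]\le g|p-1|+\frac{\delta\gamma}2D.$$

*Proof.* Fix $\theta>0$, and write
$$b=\mathbf 1[\theta<p],\quad b_t=\mathbf 1[\theta<q_t],\quad y_t=z_t+gS_t(\theta),\quad v_t=\tilde h_t+gs_t(\theta),\quad\pi_t=\pi(y_{t-1}).$$
Then $y_t=(1-\lambda_t)y_{t-1}+\lambda_tv_t$ and $|y_t-y_{t-1}|\le4\lambda_t\le w$.

Let $G(y)=\int_{-\infty}^y\pi$. It satisfies $G(y)\ge y_+$, with equality for $|y|\ge w$. Also $G(y)-y\pi(y)\le w/4$, and $G'$ is $1/(2w)$-Lipschitz. Taylor's formula gives
$$G(y_t)-(1-\lambda_t)G(y_{t-1})-\lambda_t\pi_tv_t\le\frac{\lambda_tw}4+\frac{4\lambda_t^2}w\le\lambda_tw.$$
If $|y_t|>2w$, the left side is zero, because $y_{t-1}$ and $y_t$ lie on the same linear piece of $G$.

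Multiply by $A_t$ and sum over $t$. We have $A_TG(y_T)\ge bA_Ty_T=by_0+\sum_{t=1}^Ta_tbv_t$ and $G(y_0)-by_0=g|b-b_0|$. Hence
$$\sum_{t=1}^Ta_tv_t(b-\pi_t)\le g|b-b_0|+w\sum_{t=1}^Ta_t\mathbf 1\big[|y_t|\le2w\big].\tag{7}$$

If $|y_t|\le2w$, Lemma 7 gives $g|S_t(\theta)|\le r+2w\le g-\delta\gamma$. Therefore
$$\sum_{i=0}^ta_i|b-b_i|\ge A_t\,\frac{1-|S_t(\theta)|}2\ge\frac{\delta A_t}2.$$
Apply this at the last such $t\le T$, if there is one. The final sum in (7) is at most that $A_t$. Since $2w/\delta=\delta\gamma/2$, the right side of (7) is at most
$$g|b-b_0|+\frac{\delta\gamma}2\sum_{i=0}^Ta_i|b-b_i|.$$
Its integral over $\theta$ is $g|p-1|+\delta\gamma D/2$.

On the left side of (7), use $s_t(b-\pi_t)=-|b-b_t|+|b_t-\pi_t|$ and $\int|b_t-\pi_t|\,d\theta\ge|d_t|$. These give
$$\int_0^\infty v_t(b-\pi_t)\,d\theta\ge\tilde h_t(p-m_t)-g|p-q_t|+g|d_t|.$$
The lemma follows on writing $p-m_t=(p-q_t)+d_t$. ∎

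**Lemma 9 (the probe).** $\displaystyle\sum_{t=1}^Ta_t\big[\tilde h_td_t+g|d_t|\big]\ge-C\gamma(1+L_T)$.

*Proof.* Put $H_0=H_1$. Each $H_t$ is nonnegative and even. It is also convex, because $|U|$ is convex. For $|z|\le r$ we have $|U(z)|\le J_\delta$, so $e^{-J_\delta/\lambda}\cosh(U(z)/\lambda)$ is nondecreasing in $\lambda$. The definitions of $M_t$ and $\lambda_t$ thus give
$$H_t(z)\le e^\kappa H_{t-1}(z)\quad(|z|\le r),\qquad M_te^{-J_\delta/\lambda_t}\le1/A_{t-1}.\tag{8}$$

Write $z=z_{t-1}$ and $\lambda=\lambda_t$. Assume $z\ge0$; the other case is symmetric. Let $\eta=U'(z)=\eta_g(z-\delta\gamma)$, and let $\sigma$ be a random sign with mean $-g$. The definition of $\eta_g$ and Hoeffding's lemma give, respectively,
$$\mathbb E_\sigma e^{\eta(\sigma-z)}=e^{-\delta\gamma\eta}\le e^{-\delta\gamma^2},\qquad\mathbb E_\sigma e^{-\eta(\sigma-z)}\le e^{\eta(g+z)+\eta^2/2}\le e^{C\gamma^2}.$$
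By Lemma 6, $|U(z^\sigma)-U(z)-\lambda\eta(\sigma-z)|\le2C_1\lambda^2$. Using (6) and $U(z)\ge0$, we get
$$\mathbb E_\sigma\cosh\frac{U(z^\sigma)}\lambda\le\frac{e^{2C_1\kappa}}2\Big(e^{-\delta\gamma^2+U(z)/\lambda}+e^{C\gamma^2-U(z)/\lambda}\Big)\le e^{-3\kappa}\cosh\frac{U(z)}\lambda+C\gamma^2.$$
Together with (8) and $e^{-2\kappa}\le1-\lambda$, this yields
$$\mathbb E_\sigma H_t(z^\sigma)\le(1-\lambda)H_{t-1}(z)+C\gamma\lambda/A_{t-1}.\tag{9}$$

By convexity,
$$H_t(z_t)\le\frac{1+\tilde h_t}2H_t(z^+)+\frac{1-\tilde h_t}2H_t(z^-)=\mathbb E_\sigma H_t(z^\sigma)+\lambda(\tilde h_t+g)\beta_t.$$
As $z\ge0$, we have $\beta_t\ge0$. Without clipping, $d_t=\beta_t$. With clipping, $\tilde h_t=-1$ and $0\le d_t\le\beta_t$. In both cases $(\tilde h_t+g)\beta_t\le\tilde h_td_t+g|d_t|$. Insert (9) and multiply by $A_t\le2A_{t-1}$:
$$A_tH_t(z_t)\le A_{t-1}H_{t-1}(z_{t-1})+a_t\big[\tilde h_td_t+g|d_t|\big]+C\gamma\lambda_t.$$
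Sum over $t$, using $H_T\ge0$, $H_0(0)\le8\kappa/\gamma\le\gamma$ and $\sum_t\lambda_t\le L_T$. ∎

*Proof of Theorem 3.* Where the query is clipped at $M_t$, we have $(h_t-\tilde h_t)(p-q_t)\le2(p-M_t)_+$. Elsewhere this product is at most zero. Combine this with Lemmas 8 and 9, and use $g=\gamma-\delta\gamma$. At every $x$, and for arbitrary classifiers, we obtain
$$\frac{\delta\gamma}2\sum_{t=0}^Ta_t|p-q_t|\le\gamma|p-1|+C\gamma(1+L_T)+\sum_{t=1}^Ta_t\big[\gamma|p-q_t|-h_t(p-q_t)+2(p-M_t)_+\big].\tag{10}$$
Integrate, and apply (RWLA) and $\|p-1\|\le2$. Since $\bar q_T=A_T^{-1}\sum_{t=0}^Ta_tq_t$, convexity gives (3). The mass $Z$ of $\bar q_T$ satisfies $|Z-1|\le\varepsilon_T$, so $\|P-Q_T\|\le2\varepsilon_T$.

Since $\log Z\le Z-1$, we have $\mathrm{KL}(P,Q_T)\le\mathbb E\varphi(p,\bar q_T)$. Where $\bar q_T\ge p$, the integrand is at most $\bar q_T-p$. Where $\bar q_T<p$, the bound $\bar q_T\ge1/A_T$ gives
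$$\varphi(p,\bar q_T)\le(p-\bar q_T)\log\frac p{\bar q_T}\le(p-\bar q_T)(L_T+\log B)+p\log_+\frac pB.$$
This proves (4).

Finally, $\lambda_t\le L_t-L_{t-1}$, so
$$1\le(L_t-L_{t-1})\Big(\frac1\kappa+\frac{\log M_T+L_{t-1}}{J_\delta}\Big).$$
Summing over $t$ proves (5). ∎

### C.3 Proof of Theorem 4: upper bounds

With $M_t=B=e^K$, Theorem 3 gives
$$\mathrm{KL}(P,Q_T)\le C\delta^{-1}(1+L_T)(1+K+L_T)e^{-L_T}.$$
The same bound holds for $\|P-Q_T\|$. By (5), $L_T\ge L$ as soon as
$$T\ge L/\kappa+(KL+L^2/2)/J_\delta.$$

For (i), take $\bar\gamma=1/4$ and $\delta=\delta_0$. The error is at most $CKe^{-L_T/2}$, so $L=2\log(K/\varrho)+C$ suffices. Both $1/\kappa$ and $1/J_\delta$ are $O(\gamma^{-2})$, which gives the claim.

For (ii), take $\bar\gamma=\gamma$ and fix $\delta$. Then $L=(1+o(1))\log(1/\varrho)$ suffices, so $\limsup_{\varrho\to0}T^*/\log^2(1/\varrho)\le1/(2J_\delta)$. Now let $\delta\to0$. ∎

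### C.4 Proof of Theorem 4: lower bounds

Both bounds use the same scheme. Under $Q_0$, a point consists of a *type* $\iota$ and independent uniform variables $x_1,x_2,\dots\in[0,1]$. The density $p=p_\iota$ depends only on the type. Type $0$, the *bulk*, has $Q_0$-mass at least $1/2$. We write $\mathbb E_\iota$ for expectation given the type.

Fix $\gamma<\gamma_1\le\bar\mu<1$. In round $t$, the learner answers $h_t=1$ if $x_t\le(1+\nu)/2$ and $h_t=-1$ otherwise. The conditional mean $\nu$ is determined by a fixed schedule:

- a type that is *awake* with *strength* $\mu\in[\gamma_1,\bar\mu]$ has $\nu=\mu\operatorname{sgn}(p_\iota-q_t)$;
- a type that is *asleep* has $\nu=\gamma_1\operatorname{sgn}(p_0-q_t)$.

The bulk is always awake with strength $\gamma_1$. Queries depend on $x$ only through earlier answers, so a type that has never woken has the same law of answers as the bulk.

If this rule would violate (RWLA), the learner returns the Bayes classifier instead. It is therefore a $\gamma$-weak learner. We show by induction on $t$ that this fallback is never used against a booster.

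Call $\mathbb E_\iota\big[h_t(p_\iota-q_t)-\gamma|p_\iota-q_t|\big]$ the *surplus* of type $\iota$. We must show that its integral over the types is nonnegative. An awake type has surplus $(\mu-\gamma)\mathbb E_\iota|p_\iota-q_t|\ge0$. In particular, the bulk has surplus $(\gamma_1-\gamma)\omega$, where $\omega=\mathbb E_0|p_0-q_t|$.

Let $k(\mu)$ be the KL divergence of a sign with mean $\mu$ from a sign with mean $-\gamma_1$. It is increasing for $\mu\ge0$.

**Lemma 10.** *Suppose type $\iota$ was awake $n$ times before round $t$, with strengths whose $k$-values sum to at most $V<\log R$. Then*
$$\mathbb E_\iota|p_\iota-q_t|\ge(1-\chi)|p_\iota-p_0|-R\omega,\qquad\chi=\frac{4n\operatorname{artanh}^2\bar\mu}{(\log R-V)^2}.$$

*Proof.* Consider the log-likelihood ratio of $(h_1,\dots,h_{t-1})$ under type $\iota$ against type $0$. Rounds spent asleep contribute zero. A round awake with strength $\mu$ contributes at most $2\operatorname{artanh}\bar\mu$ in absolute value. Under $\iota$, its conditional mean is $k(\mu)$ if the two conditional means of the answer have opposite signs, and is smaller otherwise.

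Apply Chebyshev's inequality to the martingale part. The event $F$ that the likelihood ratio is at most $R$ then has probability at least $1-\chi$ under $\iota$. Also $R\omega\ge\mathbb E_\iota[|p_0-q_t|\mathbf 1_F]$. The triangle inequality on $F$ finishes the proof. ∎

**Part (i).** Take $\gamma_1=\bar\mu=2\gamma\le1/2$. Choose $u_1>0$ with $\Lambda:=K+u_1\ge18$. Besides the bulk, there are types $v\in[u_1,\infty)$ with $Q_0$-mass $e^{-v-K}dv$ and $p_v=e^K$. Normalisation gives
$$p_0=\frac{1-e^{-u_1}}{1-e^{-\Lambda}}\in[0,1].$$
Put $\Delta=e^K-p_0$ and $u_t=u_1+72\gamma^2(t-1)/\Lambda$. Type $v$ is awake in round $t$ exactly when $v\le u_t+2$.

A type $v\in[u_t,u_t+2]$ was awake at most $\Lambda/(36\gamma^2)$ times before round $t$. Since $\operatorname{artanh}2\gamma\le2.2\gamma$, we have $k(2\gamma)=4\gamma\operatorname{artanh}2\gamma\le9\gamma^2$. So Lemma 10 applies with $V=\Lambda/4$, $R=e^{\Lambda/2}$ and $\chi\le9/\Lambda\le1/2$.

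By the triangle inequality, a sleeping type has surplus at least $-3\gamma\Delta$. Write $N=e^{-u_t-K}\le e^{-\Lambda}$. The total surplus is at least
$$\frac{\gamma\omega}2+\gamma N(1-e^{-2})\Big(\frac\Delta2-R\omega\Big)-3\gamma\Delta Ne^{-2}\ge\gamma\omega\Big(\frac12-e^{-\Lambda/2}\Big)+\frac{\gamma\Delta N}2(1-7e^{-2})\ge0.$$
So the fallback is never used.

After $T$ rounds, the types $v>u_T+2$ have never woken. The output density therefore has the same law on them as on the bulk. The mean of $p$ over these types and the bulk is at most $1$, because $p=e^K$ everywhere else. By the properties of $\varphi$, and since $K\ge1$,
$$\mathrm{KL}(P,Q_T)\ge e^{-u_T-2-K}\varphi(e^K,1)=e^{-u_T-2}(K-1+e^{-K})\ge Ke^{-u_T-3}.\tag{11}$$

Let $\ell=\log(K/\varrho)\ge36$ and choose $u_1=\ell/2$. An error of at most $\varrho$ requires $u_T-u_1\ge\ell/2-3\ge\ell/3$. Thus $T\ge\ell(K+\ell/2)/(216\gamma^2)$.

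**Part (ii).** Fix $\gamma_1\in(\gamma,1)$ and $J_2>J(\gamma_1)$. Write
$$\psi=\psi_{\gamma_1},\qquad\xi=\eta_{\gamma_1}(\gamma_1),\qquad\xi_0=\eta_{\gamma_1}(0)=2\operatorname{artanh}\gamma_1,\qquad W=\log(\xi/\xi_0).$$
For $s\in[0,W]$, let $\mu(s)=\psi'(\xi e^{-s})$. This function decreases from $\bar\mu:=\psi'(\xi)<1$ to $\psi'(\xi_0)=\gamma_1$. Exponential tilting gives $k(\psi'(\eta))=\eta\psi'(\eta)-\psi(\eta)$. Substituting $\eta=\xi e^{-s}$, we find
$$\int_0^W\mu(s)e^{-s}ds=\frac{\psi(\xi)-\psi(\xi_0)}\xi=\gamma_1,\qquad\int_0^Wk(\mu(s))\,ds=\int_{\xi_0}^\xi\eta\,d\Big(\frac{\psi(\eta)}\eta\Big)=J(\gamma_1).\tag{12}$$

Let $u_t=\sqrt{2J_2(t+t_0)}$, with $t_0$ large, and let $b=\min\{1/2,e^K-1\}$. The bulk has $p_0=1$. The other types are $(v,\pm)$ for $v\ge u_1$, each with $Q_0$-mass $\frac12e^{-v}dv$ and $p=1\pm b$. In round $t$, type $(v,\pm)$ is

- asleep if $v>u_t+W$;
- awake with strength $\mu(v-u_t)$ if $u_t\le v\le u_t+W$;
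- awake with strength $\gamma_1$ if $v<u_t$.

Consider $v\in[u_t,u_t+W]$. For $i<t$ we have $u_{i+1}-u_i\ge J_2/u_t$. So this type was awake at most $Wu_t/J_2$ times before round $t$. The function $u\mapsto k(\mu(v-u))$ is increasing on $[v-W,v]$. Summing over the earlier awake rounds $i$ therefore gives
$$\sum_ik(\mu(v-u_i))\le\frac{u_t}{J_2}\sum_i\int_{u_i}^{u_{i+1}}k(\mu(v-u))\,du\le\frac{J(\gamma_1)}{J_2}\,u_t.$$
Write $J(\gamma_1)/J_2=1-2c$ with $c>0$. Lemma 10 applies with $R=e^{(1-c)u_t}$ and $\chi=O(1/u_t)$, uniformly in $v$.

For a sleeping pair $(v,\pm)$, the average of the two surpluses is
$$\gamma_1\omega-\frac\gamma2\,\mathbb E_0\big[|1+b-q_t|+|1-b-q_t|\big]\ge-\gamma b.$$
By (12), the total surplus is at least
$$\begin{aligned}&\frac{\gamma_1-\gamma}2\,\omega+e^{-u_t}\int_0^W(\mu(s)-\gamma)\big((1-\chi)b-R\omega\big)e^{-s}ds-\gamma b\,e^{-u_t-W}\\&\qquad\ge\Big(\frac{\gamma_1-\gamma}2-e^{-cu_t}\Big)\omega+b\,e^{-u_t}(\gamma_1-\gamma-\chi).\end{aligned}$$
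For $t_0$ large enough, this is nonnegative in every round, and the bulk has mass at least $1/2$. Again the fallback is never used.

After $T$ rounds, the pairs with $v>u_T+W$ have never woken. The output density therefore has the same law on both members of each such pair. Since $\varphi(1+b,1)+\varphi(1-b,1)\ge b^2$, we get
$$\mathrm{KL}(P,Q_T)\ge\tfrac12b^2e^{-u_T-W},\qquad\|P-Q_T\|\ge b\,e^{-u_T-W}.$$
Reaching error $\varrho$ in either sense requires $T\ge(1-o(1))\log^2(1/\varrho)/(2J_2)$. Let $J_2\downarrow J(\gamma_1)$ and then $\gamma_1\downarrow\gamma$. ∎

### C.5 Proof of Corollary 5

We use $\lambda_t\le L_t-L_{t-1}\le2\lambda_t$ and $\mathbb E(p-M)_+\le P(p>M)$.

(a) Since $\lambda_t\le J_\delta/(\kappa\sqrt t)$, we have $L_t=O(\sqrt t)$. The definition of $\lambda_t$ then gives $\lambda_t=\Theta(t^{-1/2})$. So the rounds $t\le T/2$ carry a fraction $e^{-\Omega(\sqrt T)}$ of the weight $A_T$. In the later rounds,
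$$P(p>M_t)\le M_t^{-a}\,\mathbb E_Pp^a=e^{-\Omega(\sqrt T)}.$$
Thus $\varepsilon_T=e^{-\Omega(\sqrt T)}$ by (3). Now apply (4) with $B=M_T$ and $\log_+y\le y^a/a$.

(b) Here $\lambda_t\le J_\delta/(\kappa t)$, so $L_T=O(\log T)$. Also $L_{t-1}\le2\kappa t$ and $J_\delta\ge6\kappa$, so $\lambda_t\ge2/t$ for $t\ge2/\kappa$. Hence $1/A_T=O(T^{-2})$, $A_t/A_T=O(t^2/T^2)$ and $a_t/A_T=O(t/T^2)$ for $1\le t\le T$.

Finite divergence implies $\mathbb E_P\log_+p<\infty$, so $P(p>M_t)=O(1/t)$ by Markov's inequality. By (3), $\varepsilon_T=O(1/T)$. With $B=T$, both terms in (4) tend to zero.

(c) In the construction for part (i) of §C.4, take $K\ge\max\{18,72\gamma^2T\}$ and $u_1=\log K$. Since $p_0\le1$, we have $\mathrm{KL}(P,Q_0)\le Ke^{-u_1}=1$. Since $u_T\le u_1+1$, inequality (11) gives $\mathrm{KL}(P,Q_T)\ge e^{-4}$. ∎
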